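# A short proof of superlinear convergence for monotone linear complementarity problems, without strict complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sturm's second-order predictor–corrector algorithm solves a monotone linear complementarity problem (LCP) from a strictly feasible starting point near the central path. Sturm proved that the distance from its iterates to the solution set converges to zero with Q-order at least 1.5, and Q-quadratically if a strictly complementary solution exists. We give a short, self-contained proof of this theorem. The two predictor directions are compared with two vectors obtained by linear algebra from the current iterate, and monotonicity bounds the difference. The argument needs neither the limit of a weighted central path nor the implicit function theorem.

**AMS subject classification:** 90C33, 90C51.

**Key words.** monotone linear complementarity problem, predictor–corrector method, superlinear convergence, degeneracy.

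## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, and put

$$\mathcal F=\{(x,s)\ge 0 \mid Qx+Rs=b\},\qquad \mathcal L=\{(u,v)\mid Qu+Rv=0\}.$$

The horizontal LCP asks for a point of $\mathcal F^*=\{(x,s)\in\mathcal F\mid x^{\mathrm T}s=0\}$. We assume throughout that the problem is *monotone*:

$$u^{\mathrm T}v\ge 0\quad\text{for all }(u,v)\in\mathcal L. \tag{1}$$

A solution is *strictly complementary* if $x+s>0$.

When such a solution exists, the predictor–corrector method of Mizuno, Todd and Ye [7] converges quadratically, as Ye and Anstreicher [15] proved. When none exists, methods of this kind are only linearly convergent [10, 2]. Mizuno [6] restored superlinear convergence by estimating the optimal partition. Sturm [14] avoided this estimate by using a second-order predictor in the square root of the usual path parameter. His main theorem [14, Theorem 4.2] gives Q-order 1.5 for the distance to $\mathcal F^*$, and Q-order 2 in the strictly complementary case.

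Sturm's proof bounds two derivatives of the weighted central paths. It identifies the limits of these paths through a reduced homogeneous LCP and an analytic center problem, and applies the inverse function theorem to each. Stoer and Wechs [11, 12] showed that the reparameterized paths are even analytic at their end point. This line of work leads to methods of arbitrary order for wider classes of LCPs, see Stoer, Wechs and Mizuno [13] and Zhao and Sun [16]. Those extensions are not treated here. An analytic reparameterization also underlies the recent method of Mohammad-Nezhad, Sampourmahani and Terlaky [8] for semidefinite optimization, where a uniform bound on the predictor residual is a hypothesis.

We prove Sturm's theorem, for his algorithm and under his assumptions, by working at one iterate at a time. If each variable is measured relative to its current value, the Newton system is uniformly well conditioned. It therefore suffices to exhibit approximate solutions of the two predictor systems. We construct two vectors $p$ and $q$ such that $p+q$ nearly solves the first system and $q$ nearly solves the second. This replaces the whole study of the limiting paths.

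The algorithm, the residual identity (8) and the outline of Section 4 are Sturm's. Lemmas 2.1 and 4.1 are standard [4, 7]. The estimates of Lemma 3.1 are known [3, 5, 6, 9], and are proved here for completeness. The limiting behavior of the first-order direction is studied in [10, 2]. Bounding a Newton direction by comparison with a small solution of a fixed linear system is an idea familiar from [15], and the right inverses used in Lemma 3.2 are the lifting maps of layered least squares methods [1]. The contribution of this paper is the use of two such liftings to control both predictor directions without strict complementarity (Theorem 3.1). I am not aware of an earlier proof along these lines.

Section 2 sets up the Newton system and the predictor. Section 3 contains the main estimate, which does not depend on the algorithm. Polynomiality and superlinear convergence follow in Sections 4.1 and 4.2, and Section 5 mentions two further questions.

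**Notation.** Products, quotients and powers of vectors are componentwise, and $e$ is the all-one vector. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$-norm, and $x_J$ for the subvector indexed by $J$. For vectors, $O(\cdot)$ and $\Theta(\cdot)$ apply to each component. The implied constants depend only on $Q,R,b$ and the starting point.

## 2. Preliminaries

Define the neighborhoods

$$N(\beta)=\{(x,s,t)>0\mid (x,s)\in\mathcal F,\ \|xs-t^2e\|\le\beta t^2\}.$$

As in [14], a starting point $(x^0,s^0,t_0)\in N(1/4)$ is given. With a positive triple $(x,s,t)$ we associate the weight vector $w=\sqrt{xs}/t$. On $N(1/4)$ we have

$$\tfrac34 e\le w^2\le\tfrac54 e. \tag{2}$$

Applying (1) to the difference of two points $(x,s),(\bar x,\bar s)\in\mathcal F$ gives

$$x^{\mathrm T}\bar s+\bar x^{\mathrm T}s\le x^{\mathrm T}s+\bar x^{\mathrm T}\bar s. \tag{3}$$

Directions at $(x,s)>0$ will be expressed in relative terms, that is, as elements of

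$$\mathcal L(x,s)=\{(u/x,\,v/s)\mid (u,v)\in\mathcal L\}.$$

**Lemma 2.1.** *Let $(x,s,t)>0$. Every $(f,g)\in\mathcal L(x,s)$ satisfies $(wf)^{\mathrm T}(wg)\ge0$ and*

$$\|wf\|^2+\|wg\|^2\le\|w(f+g)\|^2. \tag{4}$$

*The map $(f,g)\mapsto f+g$ is a bijection from $\mathcal L(x,s)$ onto $\mathbb R^n$. If $(x,s,t)\in N(1/4)$, then*

$$\|(f,g)\|\le 2\|f+g\|\quad\text{for all }(f,g)\in\mathcal L(x,s). \tag{5}$$

**Proof:** By (1), $(wf)^{\mathrm T}(wg)=t^{-2}(xf)^{\mathrm T}(sg)\ge0$, which gives (4). Hence the map is injective. It is onto because $\dim\mathcal L\ge n$. Finally, (5) follows from (2) and (4). $\square$

Let $(x,s,t)\in N(1/4)$. The *weighted trajectory* through this point is described by $x(\tau)s(\tau)=\tau^2w^2$ and $(x(\tau),s(\tau))\in\mathcal F$. Its first two derivatives at $\tau=t$ are the vectors $(\dot x,\dot s),(\ddot x,\ddot s)\in\mathcal L$ with

$$s\dot x+x\dot s=2tw^2,\qquad s\ddot x+x\ddot s=2w^2-2\dot x\dot s.$$

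By Lemma 2.1 these linear systems have unique solutions. We take them as the definition of the derivatives, so no property of the trajectory itself is needed. Put

$$(\xi,\sigma)=t\Big(\frac{\dot x}{x},\frac{\dot s}{s}\Big),\qquad (\eta,\zeta)=\frac{t^2}{2}\Big(\frac{\ddot x}{x},\frac{\ddot s}{s}\Big).$$

Both pairs belong to $\mathcal L(x,s)$, and the two systems become

$$\xi+\sigma=2e,\qquad \eta+\zeta=e-\xi\sigma. \tag{6}$$

The *predictor arc* is the second-order Taylor polynomial of the trajectory at $t$. With $\alpha=1-\tau/t$, it reads

$$\hat x(\tau)=x\,(e-\alpha\xi+\alpha^2\eta),\qquad \hat s(\tau)=s\,(e-\alpha\sigma+\alpha^2\zeta). \tag{7}$$

It satisfies $Q\hat x(\tau)+R\hat s(\tau)=b$. Multiplying out and using (6), we obtain

$$\hat x(\tau)\hat s(\tau)-\tau^2w^2=t^2w^2\left[-\alpha^3(\xi\zeta+\sigma\eta)+\alpha^4\eta\zeta\right]. \tag{8}$$

## 3. Derivatives along weighted trajectories

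In this section, $(x,s,t)$ is an arbitrary point of $N(1/4)$ with $t\le t_0$, and all estimates are uniform over such points. We use the well-known fact that $\mathcal F^*\neq\emptyset$. It is also proved in Section 4.1, which does not depend on the present section.

By (3), it cannot happen that $x_i>0$ in one solution and $s_i>0$ in another. Interchanging $x_i$ with $s_i$, together with the $i$th columns of $Q$ and $R$, preserves (1), the neighborhoods and the predictor arc. We may thus assume that $s=0$ in every solution.

Let $B$ consist of the indices $i$ for which $x_i>0$ in some solution, and let $T$ be its complement. Averaging solutions gives a point $(x^*,0)\in\mathcal F^*$ with $x^*_B>0$, and

$$\mathcal F^*=\{(\bar x,\bar s)\in\mathcal F\mid \bar x_T=0,\ \bar s=0\}. \tag{9}$$

A strictly complementary solution exists exactly when $T=\emptyset$. We measure the error of $(x,s)$ by

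$$\delta=\|(x_T,s)\|.$$

### 3.1. Size of the variables

**Lemma 3.1.** *We have*

$$x_B=\Theta(1),\quad s_B=\Theta(t^2),\quad x_T=\Theta(t),\quad s_T=\Theta(t).$$

*In particular, $\delta=\Theta(t)$ if $T\ne\emptyset$, and $\delta=\Theta(t^2)$ if $T=\emptyset$.*

**Proof:** By (2), $xs=\Theta(t^2)$, so the four upper bounds imply the four lower bounds. Taking $(\bar x,\bar s)=(x^0,s^0)$ in (3) gives $x=O(1)$. Taking $(\bar x,\bar s)=(x^*,0)$ gives $s_B=O(t^2)$. It remains to show that $\delta=O(t)$.

The set

$$K=\{(u_T,v)\mid (u,v)\in\mathcal L,\ u_T\ge0,\ v\ge0\}$$

is a closed cone, being the intersection of a subspace with an orthant. On $K$, consider the continuous, positively homogeneous function

$$\phi(u_T,v)=\|v_B\|+\sqrt{u_T^{\mathrm T}v_T}.$$

If $\phi(u_T,v)=0$, then $(x^*+\lambda u,\lambda v)\in\mathcal F^*$ for small $\lambda>0$, and (9) forces $(u_T,v)=0$. Thus $\phi$ has a positive minimum over the unit vectors of $K$. Since $(x-x^*,s)\in\mathcal L$, we have $(x_T,s)\in K$, and so $\delta=O(\phi(x_T,s))=O(t)$. $\square$

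### 3.2. Two comparison directions

**Lemma 3.2.** *There exist $(u,v)\in\mathcal L$ and $(\bar u,\bar v)\in\mathcal L$ such that*

$$u_T=x_T,\qquad v=s,\qquad (u,v)=O(\delta), \tag{10}$$

$$\bar v_B=s_B,\qquad (\bar u,\bar v)=O(t^2). \tag{11}$$

*Moreover, $\operatorname{dist}((x,s),\mathcal F^*)=\Theta(\delta)$ for all sufficiently small $t$.*

**Proof:** Consider the linear maps $(u,v)\mapsto(u_T,v)$ and $(u,v)\mapsto v_B$ on $\mathcal L$. For each of them, fix a linear right inverse defined on its image. These inverses do not depend on $(x,s,t)$. The two maps send $(x-x^*,s)\in\mathcal L$ to $(x_T,s)$ and to $s_B$, which have norms $\delta$ and $O(t^2)$. Applying the right inverses to these two vectors gives (10) and (11).

By (9), the distance to $\mathcal F^*$ is at least $\delta$. For small $t$ we have $x_B-u_B>0$, because $x_B=\Theta(1)$ and $u_B=O(t)$. Then $(x-u,s-v)\in\mathcal F^*$, so the distance is $O(\delta)$. $\square$

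### 3.3. Limiting behavior of the derivatives

Let $\chi$ be the vector with $\chi_i=1$ for $i\in B$ and $\chi_i=0$ for $i\in T$.

**Theorem 3.1.** *Uniformly for $(x,s,t)\in N(1/4)$ with $t\le t_0$, we have*

$$(\xi,\sigma)=(e-\chi,\,e+\chi)+O(\delta),\qquad (\eta,\zeta)=(0,\chi)+O(\delta).$$

*Consequently,*

$$\xi\zeta+\sigma\eta=O(\delta),\qquad \eta\zeta=O(\delta). \tag{12}$$

**Proof:** Write the directions of Lemma 3.2 in relative terms:

$$p=(u/x,\,v/s),\qquad q=(\bar u/x,\,\bar v/s).$$

Both lie in $\mathcal L(x,s)$. We claim that

$$p=(e-\chi,\,e)+O(\delta),\qquad q=(0,\chi)+O(\delta). \tag{13}$$

The first relation follows from (10) and $x_B=\Theta(1)$. For the second, use (11) and Lemma 3.1. At an index in $B$, the two entries of $q$ are $O(t^2)=O(\delta)$ and $1$. At an index in $T$, both entries are $O(t^2)/\Theta(t)=O(t)$, and this is $O(\delta)$ because $T$ is then nonempty.

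By (6) and (13), the two halves of $(\xi,\sigma)-p-q\in\mathcal L(x,s)$ add up to $O(\delta)$. Therefore (5) gives

$$(\xi,\sigma)=p+q+O(\delta)=(e-\chi,\,e+\chi)+O(\delta).$$

Since $\chi^2=\chi$ and $\delta$ is bounded, it follows that $\eta+\zeta=e-\xi\sigma=\chi+O(\delta)$. So the two halves of $(\eta,\zeta)-q\in\mathcal L(x,s)$ also add up to $O(\delta)$, and (5) gives

$$(\eta,\zeta)=q+O(\delta)=(0,\chi)+O(\delta).$$

Finally, (12) holds because $\eta=O(\delta)$ and $(e-\chi)\chi=0$. $\square$

**Remark.** For $T\ne\emptyset$, the theorem only gives $\ddot x_B=O(1/t)$, whereas [14] establishes $\ddot x_B=O(1)$. The weaker bound is enough, since (8) involves the derivatives only through the products in (12).

## 4. The second-order predictor–corrector algorithm

The following is Algorithm 1 of [14], with a stopping rule for the case in which the predictor reaches an exact solution.

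**Algorithm 1.** *Input:* $(x^0,s^0,t_0)\in N(1/4)$. For $k=0,1,\ldots$, perform two steps.

*Step 1 (Predictor).* Form the weight $w$ and the arc (7) at $(x^k,s^k,t_k)$. Let $t_{k+1}$ be the smallest number in $[0,t_k]$ such that

$$\|\hat x(\tau)\hat s(\tau)-\tau^2w^2\|\le\tau^2/4\quad\text{for all }\tau\in[t_{k+1},t_k]. \tag{14}$$

Put $(\hat x,\hat s)=(\hat x(t_{k+1}),\hat s(t_{k+1}))$. If $t_{k+1}=0$, return $(\hat x,\hat s)$ and stop.

*Step 2 (Corrector).* Let $(x^{k+1},s^{k+1})$ be the solution $(x,s)$ of

$$\hat xs+\hat sx=t_{k+1}^2e+\hat x\hat s,\qquad Qx+Rs=b.$$

**Lemma 4.1.** *Let $(x^k,s^k,t_k)\in N(1/4)$. If $t_{k+1}=0$, then $(\hat x,\hat s)\in\mathcal F^*$. Otherwise the corrector is well defined and $(x^{k+1},s^{k+1},t_{k+1})\in N(1/4)$.*

**Proof:** By (14) and $\|w^2-e\|\le1/4$, we have $\|\hat x(\tau)\hat s(\tau)-\tau^2e\|\le\tau^2/2$ on $[t_{k+1},t_k]$. By continuity, the arc is positive at every $\tau>0$ in this interval. If $t_{k+1}=0$, it therefore ends in $\mathcal F^*$.

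Otherwise $(\hat x,\hat s,t_{k+1})\in N(1/2)$. Let $\hat w$ be the weight of this triple, and write $x=\hat x(e+f)$ and $s=\hat s(e+g)$. The corrector system says that $(f,g)\in\mathcal L(\hat x,\hat s)$ and $f+g=\hat w^{-2}-e$. By Lemma 2.1 it has a unique solution, and

$$\Big\|\frac{xs}{t_{k+1}^2}-e\Big\|=\|\hat w^2fg\|\le\frac12\Big\|\frac{e-\hat w^2}{\hat w}\Big\|^2\le\frac12\cdot\frac{1/4}{1/2}=\frac14 .$$

Hence $e+f$ and $e+g$ have a positive product. Their sum $e+\hat w^{-2}$ is also positive, so $x,s>0$. $\square$

### 4.1. Polynomiality

**Theorem 4.1.** *For a monotone LCP and a starting point in $N(1/4)$, every iteration of Algorithm 1 satisfies*

$$t_{k+1}\le\Big(1-\frac1{1+3\sqrt n}\Big)t_k.$$

**Proof:** We omit the index $k$. By (2), (4) and (6),

$$\|w\xi\|^2+\|w\sigma\|^2\le4\|w\|^2\le5n.$$

The vector $\eta+\zeta=e-\xi\sigma=(e-\xi)^2$ is nonnegative, so

$$\|w^2(\eta+\zeta)\|_1=\|w\|^2-(w\xi)^{\mathrm T}(w\sigma)\le 5n/4.$$

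Since $w\ge(\sqrt3/2)e$, we get $\|w(\eta+\zeta)\|\le3n/2$, and (4) gives $\|w\eta\|^2+\|w\zeta\|^2\le9n^2/4$. The Cauchy–Schwarz inequality now yields

$$\|w^2(\xi\zeta+\sigma\eta)\|\le4n^{3/2},\qquad\|w^2\eta\zeta\|\le2n^2.$$

If $0\le\alpha\le1/(1+3\sqrt n)$, then $\alpha t\le\tau/(3\sqrt n)$ and $\alpha\le1/(3\sqrt n)$. The norm of (8) is then at most

$$(\alpha t)^2\,(4n^{3/2}\alpha+2n^2\alpha^2)\le\frac{\tau^2}{9}\Big(\frac43+\frac29\Big)<\frac{\tau^2}{4}.\qquad\square$$

Thus either the algorithm stops at a solution, or $t_k\to0$. In the second case, (3) with $(\bar x,\bar s)=(x^0,s^0)$ shows that the iterates are bounded, and each cluster point is a solution. In both cases $\mathcal F^*\ne\emptyset$, as required in Section 3.

### 4.2. Superlinear convergence

**Theorem 4.2** (Sturm [14])**.** *Apply Algorithm 1 to a monotone LCP from a starting point in $N(1/4)$, and suppose that it does not stop at an exact solution. Then $d_k=\operatorname{dist}((x^k,s^k),\mathcal F^*)$ tends to zero, and*

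$$d_{k+1}=O(d_k^{3/2}).$$

*If a strictly complementary solution exists, then $d_{k+1}=O(d_k^2)$.*

**Proof:** Let $\delta_k$ be the value of $\delta$ at iteration $k$. By (2), (8) and (12), there is a constant $\gamma$, independent of $k$, such that

$$\|\hat x(\tau)\hat s(\tau)-\tau^2w^2\|\le\gamma\,t_k^2\,\delta_k\quad\text{for }0\le\tau\le t_k.$$

The inequality in (14) therefore holds whenever $2t_k\sqrt{\gamma\delta_k}\le\tau\le t_k$. Hence

$$t_{k+1}\le2t_k\sqrt{\gamma\delta_k}. \tag{15}$$

Theorem 4.1 gives $t_k\to0$, so $d_k=\Theta(\delta_k)$ by Lemma 3.2. We now apply Lemma 3.1.

If $T\ne\emptyset$, then $d_k$ and $\delta_k$ are $\Theta(t_k)$. By (15), $t_{k+1}=O(t_k^{3/2})$, and so $d_{k+1}=O(d_k^{3/2})$.

If $T=\emptyset$, then $d_k$ and $\delta_k$ are $\Theta(t_k^2)$. By (15), $t_{k+1}=O(t_k^2)$, and so $d_{k+1}=O(d_k^2)$. $\square$

The proof gives the same Q-orders for $t_k$, and hence for the duality gap $(x^k)^{\mathrm T}s^k=\Theta(t_k^2)$.

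## 5. Subjects for further research

Two liftings suffice for a predictor of order two. One may ask whether a similar construction gives an equally short proof of the rates that are known for higher orders [13, 16]. It would also be useful to have explicit bounds on the constant $\gamma$. Apart from the starting point, it is governed by $x_B^*$, the minimum of $\phi$ over the unit vectors of $K$, and the norms of the two right inverses.
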